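# A Prior-Free Optimal Policy for Budgeted Learning of Gaussian Naive Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted learning, the learner pays for each feature value in its training set and decides adaptively which values to buy. We study the two-class Gaussian naive Bayes model with $p$ features and a budget of $B$ values. We construct an empirical Bayes policy whose misclassification error approaches that of the Bayes optimal policy as $B/p\to\infty$, uniformly over all symmetric priors on the effect sizes. This condition involves no factor of $\log p$, and we prove that it is necessary. If all features are weak, the guarantee holds for every budget, and the optimal error is given by a one-dimensional stopping problem whose value we determine up to absolute constants.

## 1 Introduction

Training data are often bought one measurement at a time, as with assays in a clinical study or questions in a survey. When there are many candidate features, a classifier's accuracy depends heavily on which measurements were bought.

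We consider a uniform label $Y\in\{-1,1\}$ and standardized features $X\mid Y\sim N_p(Y\boldsymbol\mu,I)$. The Bayes rule predicts $1$ when $\boldsymbol\mu^tX>0$. Its error is $\Psi(\|\boldsymbol\mu\|^2)$, where
$$\Psi(v)=\Phi(-\sqrt v)$$
and $\Phi$ is the standard normal distribution function. The vector $\boldsymbol\mu$ is unknown. A *purchase* of feature $j$ reveals that feature on a fresh labelled example, which amounts to one draw from $N(\mu_j,1)$. A *policy* makes at most $B$ purchases, adaptively and possibly at random, and then outputs a classifier for a fully observed test point.

Lizotte, Madani and Greiner (2003) posed the problem of finding the best policy for naive Bayes models. Even for a known prior, the optimum is a dynamic program with a state space exponential in $p$. Working with discrete features, they showed that round robin and greedy purchasing can be poor and proposed lookahead heuristics; see also Kapoor and Greiner (2005). We know of no policy proved to approach the optimal misclassification error.

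Guarantees exist for neighbouring problems. Guha and Munagala (2007) give constant-factor approximations for budgeted selection among alternatives with known priors. They impose the budget only in expectation, a relaxation that goes back to Whittle (1988). Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) give worst-case rates for linear prediction from partially observed examples. In sparse recovery, sequential sampling saves logarithmic factors (Haupt, Castro and Nowak, 2011; Malloy and Nowak, 2014). Jamieson, Haas and Recht (2016) find a biased coin of unknown rarity and bias at a cost within logarithmic factors of optimal.

When every feature is sampled equally often, an unknown prior can be handled by empirical Bayes methods (Robbins, 1956). Such classifiers were developed by Greenshtein and Park (2009) and Dicker and Zhao (2016). Under a budget there is a further obstacle. The prior determines which data should be collected, and learning it uses up the same budget. Moreover, the useful features may form an arbitrarily small fraction of the whole, at any of an unbounded number of scales.

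In this paper we show that the prior can nevertheless be learned at negligible cost. One policy matches the Bayes optimal policy for all symmetric priors at once, with the same budget and vanishing additional error. We also determine exactly when this is possible.

Section 2 states the results, Section 3 constructs the policy, Section 4 gives an example and Section 5 discusses extensions. The proofs are in the appendices.

## 2 Relationship between the Budget and the Classification Error

Put $n=B/p$, which may be less than one. Let $R(\mathcal A,\boldsymbol\mu)$ be the expected misclassification error of a policy $\mathcal A$. For a prior $G$ symmetric about zero, let $R(\mathcal A,G)$ be its average when the $\mu_j$ are i.i.d. from $G$.

**Definition 1.** The optimal error is $R^*(G)=\inf_{\mathcal A}R(\mathcal A,G)$, where the policy may depend on $G$ and may output any classifier. The *regret* of $\mathcal A$ at $G$ is $R(\mathcal A,G)-R^*(G)$.

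For a weight vector $\mathbf w$, put
$$\Gamma=\|\boldsymbol\mu\|^2-\|\mathbf w-\boldsymbol\mu\|^2 .$$
If $\Gamma>0$, then $\mathbf w^t\boldsymbol\mu/\|\mathbf w\|\ge\sqrt\Gamma$, so the linear classifier has error at most $\Psi(\Gamma)$. Controlling classification error through the squared error of an empirical Bayes estimate is a technique used by Ouyang and Liang (2017). Since $\Gamma$ is a sum over features, we are led to a problem about one feature.

**Definition 2.** A *rule* $\rho=(\tau,w)$ consists of a randomized stopping time $\tau\ge0$ for a sequence of $N(\mu,1)$ draws and an estimate $w$ formed at time $\tau$. For a finite symmetric measure $F$ with bounded support,
$$V(F)=p\,\sup\Big\{\int\big[\mu^2-E_\mu(w-\mu)^2\big]dF(\mu):\ \int E_\mu\tau\,dF(\mu)\le n\Big\}.$$

This is Bayesian sequential least squares estimation, studied in continuous time by Ekström, Karatzas and Vaicenavicius (2022). Write $G_{\boldsymbol\mu}$ for the uniform distribution on $\pm\mu_1,\dots,\pm\mu_p$. We need just one of the following conditions.

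**Condition 1.** $n\ge n_0$.

**Condition 2.** $|\mu_j|\le\eta$ for all $j$ (almost surely, if $\boldsymbol\mu$ is random).

**Theorem 1.** *For every $\varepsilon>0$ there are $n_0$ and $\eta>0$, depending only on $\varepsilon$, and a policy $\mathcal A$, depending only on $(\varepsilon,p,B)$, such that the following hold for all $p$ and $B$.*

*(a) Under either condition, $R(\mathcal A,G)\le R^*(G)+\varepsilon$ for every symmetric prior $G$.*

*(b) Under either condition, $R(\mathcal A,\boldsymbol\mu)\le\Psi(V(G_{\boldsymbol\mu}))+\varepsilon$ for every fixed $\boldsymbol\mu$.*

*(c) Under Condition 2, $|R^*(G)-\Psi(V(G))|\le\varepsilon$ for every symmetric prior $G$.*

**Remark 1.** Under Condition 1 there is no assumption on the sparsity or the moments of $G$. The prior may depend on $p$ and $B$, and $p$ may be arbitrarily large compared with $n$.

**Remark 2.** For fixed $\varepsilon$, the policy can be implemented in time polynomial in $p$ and $B$; see Appendix B.6.

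Theorem 2 shows that Condition 1 cannot be weakened when all symmetric priors are allowed.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $n_*\ge1$ there is $B_0$ such that, if $B_0\le B\le n_*p$, every policy has regret at least $c\,n_*^{-5/2}$ at some symmetric prior.*

Thus, along any sequence with $B\to\infty$, **the worst-case regret can tend to zero if and only if $B/p\to\infty$.**

It remains to understand the size of $V$. Write $\overline F(a)=F(|\mu|\ge a)$.

**Theorem 3.** *For all $p$ and $B$ and every symmetric prior $G$ on $[-1,1]$, up to absolute constant factors,*
$$V(G)\asymp p\int_{|\mu|>n^{-1/2}}\mu^2\,dG+B\sup_{a\le n^{-1/2}}a^4\,\overline G(a).$$

The second term has a simple meaning. Finding one feature of size $a$ takes about $1/(a^2\overline G(a))$ purchases and adds $a^2$ to $\Gamma$. The return per purchase is therefore $a^4\overline G(a)$.

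## 3 Empirical Bayes Purchasing Policy

Given $\varepsilon$, choose constants $A\ll K\ll1/\delta\ll M\ll1/b_0$, each sufficiently large in terms of $\varepsilon$ and the preceding ones. Put
$$h=K^{1/4},\quad n_0=K^3/b_0^2,\quad \eta=b_0^3,\quad b=\min\{b_0,\sqrt{K^3/n}\},\quad a_i=2^{-i}b,$$
$$T=\lfloor A\sqrt B\rfloor,\qquad \ell(a)=\log(e+Ba^4),\qquad \pi(a)=\max\Big\{\frac1{Ba^4},\frac1{pa^2}\Big\}.$$
Throughout, $S_t$ is the sum of the first $t$ draws in a run, and $Z_t=S_t/\sqrt t$ with $Z_0=0$.

### 3.1 Sequential Check

The routine $\mathrm{Check}(a,g,\ell)$ is a truncated sequential test of the kind used in sparse recovery. It buys fresh values of one feature. It rejects, returning $0$, as soon as
$$|S_t|<\tfrac34at\qquad\text{for some } \lceil g/a^2\rceil\le t\le\lceil g\ell/a^2\rceil .$$
If this never happens, it accepts, buys $\lceil g/a^2\rceil$ further values and returns their mean. We abbreviate $\mathrm{Check}(a,g)=\mathrm{Check}(a,g,\ell(a))$, and let $g_0$ be a large absolute constant.

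### 3.2 Estimating the Prior

Let $I$ be the first index with $Ba_I^4\le\delta/16$. The *pilot* visits the levels $i=I,I-1,\dots,0$. At level $i$ it draws $m_i=\lceil M2^iBa_i^4\rceil$ features uniformly with replacement and runs $\mathrm{Check}(a_i,M)$ on each. If the accepted fraction exceeds $A\pi(a_i)$, it stops early: useful features are then so plentiful that no planning is needed.

Otherwise, for $x\in(2a_i,4a_i]$, let $\hat f(x)$ be the fraction of level-$i$ outputs of absolute value at least $x$. Put $\hat f=0$ elsewhere. The estimate $\hat G$ is the symmetric distribution with
$$\overline{\hat G}(x)=\sup_{y\ge x}\hat f(y),\qquad x>0.$$

### 3.3 Planning

A rule that samples for a long time can be sensitive to small errors in $\hat G$. We therefore plan as if an oracle revealed $\mu$ once $|\mu|\sqrt t$ is large.

Fix a smooth nonincreasing $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
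$$r_t=\min\{b,K/\sqrt t\},\qquad \chi_t(\mu)=\chi(|\mu|/r_t).$$
Here $\chi_t$ is the probability that $\mu$ is still hidden at time $t$. For a symmetric prior $F$, define
$$(D_t,N_t,O_t)=\int\big(\chi_t,\ \mu\chi_t,\ \mu^2(\chi_t-\chi_{t+1})\big)\,e^{\mu S_t-\mu^2t/2}\,dF(\mu).$$
For a rule with $\tau\le T$, define the following two quantities, whose second expressions follow by a change of measure:
$$\begin{aligned}
\mathrm{gain}(\rho,F)&=\int E_\mu\big[\chi_0\mu^2-\chi_\tau(w-\mu)^2\big]dF=E_0\Big[2wN_\tau-w^2D_\tau+\sum_{t<\tau}O_t\Big],\\
\mathrm{cost}(\rho,F)&=\int E_\mu\sum_{t<\tau}\chi_t\,dF=E_0\sum_{t<\tau}D_t .
\end{aligned}\tag{1}$$
The best weight is $w=N_\tau/D_\tau$, which we call the *$F$-weight*. It satisfies $|w|\le2r_\tau$.

Let $\hat\rho$ use the $\hat G$-weight and maximize $\mathrm{gain}(\cdot,\hat G)$, to within $\delta/p$, subject to $\mathrm{cost}(\cdot,\hat G)\le(1-2/A)n$. By mixing it with its mirror image, we take $\hat\rho$ symmetric under sign changes.

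### 3.4 Constructing the Linear Classifier

Checks take the place of the oracle. The *monitored rule* first runs $\mathrm{Check}(a_0,h)$, provided $n\ge n_0$. It then follows $\hat\rho$. Whenever $\hat\rho$ has bought $t_k=\lfloor K^2/(4a_k^2)\rfloor$ values, $k\ge1$, and asks for another, it runs $\mathrm{Check}(a_k,h)$.

If a check accepts, we stop and use its output as the weight. If it rejects, its data are discarded and $\hat\rho$ continues. If no check accepts, we use the weight of $\hat\rho$.

> **Algorithm 1.** Input $\varepsilon,p,B$.
>
> 1. If $n\ge n_0$ and $n>Ap$, let each $w_j$ be the mean of $\lfloor n\rfloor$ purchases. If $n<n_0$ and $B\le b_0^{-5}$, put $\mathbf w=0$. In either case go to Step 5.
> 2. Run the pilot.
> 3. If it stops early at level $i$, select each feature independently with probability $\min\{1,na_i^2/\sqrt A\}$. Let $w_j$ be the output of $\mathrm{Check}(a_i/2,g_0)$ on selected features and $0$ on the others.
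> 4. Otherwise compute $\hat G$ and $\hat\rho$, and obtain each $w_j$ from the monitored rule.
> 5. Predict $\mathrm{sign}(\mathbf w^tX+\xi)$, with an independent $\xi\sim N(0,1/A)$.
>
> If a purchase would exceed the budget, put $\mathbf w=0$ and go to Step 5.

## 4 An Example with Rare and Weak Features

Let $G$ put mass $s/(2p)$ at each of $\pm a$ and the rest at zero. Assume $s\le p/2$, $a\to0$ and $sa^2\to\infty$. Theorem 3 gives $V(G)\asymp sa^2\min\{1,na^2\}$. By Theorem 1, with $\varepsilon\to0$ slowly, the error of Algorithm 1 tends to zero if
$$B\gg p/(sa^4).$$
Every policy has error tending to $1/2$ if $B\ll p/(sa^4)$. The algorithm knows neither $s$ nor $a$.

For comparison, after a fixed number $t\le a^{-2}$ of purchases, the posterior mean has second moment at most $2(s/p)^2a^2\sinh(a^2t)$. By Lemma 1 below, round robin followed by any classifier has error tending to $1/2$ if
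$$B\ll\min\{p^2/(s^2a^4),\ p/a^2\}.$$
For $s=p^{0.6}$ and $a=p^{-0.1}$, round robin needs order $p^{1.2}$ purchases. Algorithm 1 succeeds with any $B\gg p^{0.8}$, which can be far less than one purchase per feature.

## 5 Discussion

We have given a prior-free policy with vanishing regret, identified the budgets at which such a policy exists, and described the optimal error for weak features.

Several questions remain. Our constants are very large, so Algorithm 1 is a theoretical construction, and the best rate at which regret can decrease in $B/p$ is open. We assumed Gaussian features with known centres and variances, equal prices and a symmetric prior. In particular, the discrete model of Lizotte, Madani and Greiner (2003) is not covered. It would also be interesting to compete with a policy that knows the exact multiset $\{|\mu_j|\}$.

## Appendix A. Proofs of the Three Theorems

Below, $C$ and $c$ are positive absolute constants, and subscripts show other dependence. A constant $C_K$ may also depend on $A$. The function $\Psi$ is convex and decreasing, and
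$$|\Psi(v)-\Psi(v')|\le|\sqrt v-\sqrt{v'}|,\qquad \Psi((1-x)v)\le\Psi(v)+Cx\quad(0\le x\le\tfrac12).\tag{2}$$

### A.1 Three Lemmas

**Lemma 1.** *Suppose some coordinates of $\boldsymbol\mu$ are known, with sum of squares $v_0$, and the others are i.i.d. from a symmetric prior $F$ on $[-\beta,\beta]$. For any policy, let $\bar\mu_j$ be the final posterior means of the unknown coordinates. Then $E\sum\bar\mu_j^2\le V(F)$, and the error is at least $\Psi(v_0+E\sum\bar\mu_j^2)-C\sqrt\beta$.*

*Proof.* Pick $j$ uniformly and simulate all other features. The number of purchases of feature $j$, together with $w=\bar\mu_j$, defines a rule. If $j$ is known, use $\tau=w=0$. This rule has mean sample size at most $n$, which proves the first claim.

For the second, we may assume $\beta$ is small. Given the purchases, the unknown coordinates are independent. Their posteriors are proportional to $e^{\mu s_j-\mu^2\tau_j/2}F(d\mu)$, where $\tau_j$ and $s_j$ are the number and sum of the values bought. Let $f_j$ be the predictive density of $X_j$ given $Y=1$, and put $\lambda_j(x)=\frac12\log[f_j(x)/f_j(-x)]$. With $E_j$ denoting posterior expectation,
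$$\tanh\lambda_j(x)=\frac{E_j[\sinh(\mu x)e^{-\mu^2/2}]}{E_j[\cosh(\mu x)e^{-\mu^2/2}]}.$$

For odd $\varphi$, symmetry gives $E_j\varphi(\mu)=E_j[\varphi(|\mu|)\tanh(s_j|\mu|)]$. Hence $\tanh\lambda_j(x)$ is within a factor $e^{\beta^2/2}\cosh(\beta x)$ of $\bar\mu_jx$. Since also $|\lambda_j(x)|\le\beta|x|$, we obtain
$$|\lambda_j(x)-\bar\mu_jx|\le C\beta^2|\bar\mu_j|e^{C|x|}.$$
Under $f_j$ we have $E\lambda_j=E[\lambda_j\tanh\lambda_j]$. Thus the mean and variance of $\lambda_j$ are both $\bar\mu_j^2(1+O(\beta^2))$, and its third absolute central moment is at most $C\beta\bar\mu_j^2$. The known coordinates add an independent $N(v_0,v_0)$ variable to half the log likelihood ratio.

Put $v=v_0+\sum\bar\mu_j^2$. If $v\ge\beta$, the Berry–Esseen theorem shows that the conditional Bayes error is at least $\Psi(v)-C\sqrt\beta$. If $v<\beta$, Pinsker's inequality gives the same bound. Jensen's inequality finishes the proof. ∎

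**Lemma 2.** *Let $a\le1$, $g\ge g_0$ and $\ell\ge1$. Then $\mathrm{Check}(a,g,\ell)$ has these properties.*

*(a) It buys between $g/a^2$ and $4g\ell/a^2$ values. Given acceptance, its output is normal with mean $\mu$ and variance at most $a^2/g$.*

*(b) If $|\mu|\ge a$, it rejects with probability at most $\exp\{-g\mu^2/(32a^2)\}\le1/g$.*

*(c) If $|\mu|\le a/2$, it accepts with probability at most $e^{-\ell}/g$ and buys at most $Cg/a^2$ values on average.*

*Proof.* Part (a) is immediate. For $\mu\ge a$, rejection requires $S_t-\mu t\le-\mu t/4$ at some $t\ge g/a^2$. The maximal inequality for the exponential martingale with parameter $-\mu/4$ gives (b). For $|\mu|\le a/2$ we have $P(|S_t|\ge3at/4)\le2e^{-a^2t/32}$. Evaluating this at the last time, and summing it over $t$, gives (c). ∎

The next lemma limits how much a stopping time can favour unusual paths. It allows us to sum over all scales without a logarithmic loss.

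**Lemma 3.** *Let $\tau$ be a bounded randomized stopping time.*

*(a) For $\gamma>0$, $\ E_0\big[\tau e^{\gamma|Z_\tau|}+\sum_{t<\tau}e^{\gamma|Z_t|}\big]\le C_\gamma E_0\tau$.*

*(b) If $\alpha_i=2^{-i}\alpha_0$ with $\alpha_0\le1$, then $\sum_{i\ge0}\alpha_i^{-2}\sup_{|\mu|\le2\alpha_i}P_\mu(\tau>\alpha_i^{-2})\le CE_0\tau$.*

*(c) Requiring $\tau\le T$ in Definition 2 lowers $V(F)$ by at most $C/A^2$.*

*Proof.* (a) Put $H_t=t\cosh(\gamma Z_t)$, $x=\gamma|Z_t|$ and $u=1/(t+1)$. The conditional mean of $H_{t+1}$ is
$$(t+1)e^{\gamma^2u/2}\cosh(x\sqrt{1-u})\le(t+1)\exp\Big\{\frac u2\big(\gamma^2-x\tanh(x/2)\big)\Big\}\cosh x .$$
If $x$ exceeds a suitable constant depending on $\gamma$, then $t\ge1$ and this is at most $(t+1)e^{-3u}\cosh x\le(t-\frac12)\cosh x$. Otherwise it is at most $(t-\frac12)\cosh x+C_\gamma$. So $H_t$ has drift at most $C_\gamma-\frac12\cosh(\gamma Z_t)$. Apply optional stopping.

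(b) For $t\le\alpha_i^{-2}$ and $|\mu|\le2\alpha_i$, a change of measure gives
$$P_\mu(\tau>\alpha_i^{-2})\le E_0[e^{2|Z_t|};\tau>t].$$
Sum over the integers in $(\alpha_i^{-2}/4,\alpha_i^{-2}]$. These ranges are disjoint, so (a) applies.

(c) When a rule would continue past $T$, stop it and output $S_T/T$. By (a) applied to the centred walk, its squared error increases by at most
$$E_\mu[(S_T/T-\mu)^2;\tau>T]\le CT^{-2}E_\mu\tau .$$
The total loss is at most $CB/T^2\le C/A^2$. ∎

### A.2 Proof of Theorem 1

Here and in Appendix B, $A$ is fixed first. The symbol $o(1)$ denotes a quantity that can then be made arbitrarily small, uniformly in $p$, $B$ and $\boldsymbol\mu$, by choosing $K,\delta,M,b_0$ in that order.

With $\sigma^2=\|\mathbf w\|^2+1/A$, the final classifier has error $\Phi(-\mathbf w^t\boldsymbol\mu/\sigma)$, and $2\mathbf w^t\boldsymbol\mu=\Gamma+\sigma^2-1/A$. Therefore, for $v,\kappa\ge0$,
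$$\Gamma\ge v-\kappa\quad\Longrightarrow\quad\text{error}\le\Psi(v)+\sqrt A\,(\kappa+1/A).\tag{3}$$

In the first case of Step 1, $E\|\mathbf w-\boldsymbol\mu\|^2\le2/A$. Markov's inequality and (3), with $\kappa=A^{-3/4}$, bound the error by $\Psi(\|\boldsymbol\mu\|^2)+CA^{-1/4}$. This implies (a) and (b). In the second case $V\le B\eta^2\le b_0$, so Lemma 1 gives (a), (b) and (c).

For the remaining cases, define
$$\Xi=\sum_j(1-\chi_0(\mu_j))\mu_j^2,\qquad F^\circ(d\mu)=\chi_0(\mu)F(d\mu).$$
Appendix B proves the following.

**Proposition 4.** *If Step 1 does not apply and either condition holds, then for every fixed $\boldsymbol\mu$,*
$$R(\mathcal A,\boldsymbol\mu)\le\Psi\big(\Xi+V(G_{\boldsymbol\mu}^\circ)\big)+CA^{-1/4}+o(1).$$

The integrand in Definition 2 is at most $\mu^2$, so $V(G_{\boldsymbol\mu})\le\Xi+V(G_{\boldsymbol\mu}^\circ)$. This proves (b).

For (a), let the $\mu_j$ be i.i.d. from $G$. Take a nearly optimal rule for $G^\circ$ with $\tau\le T$ and posterior mean weights. Run it with probability $1-1/A$, and otherwise use $\tau=w=0$. By Lemma 3(c), its value $v=p\int E_\mu w^2\,dG^\circ$ is at least $(1-1/A)V(G^\circ)-C/A^2$.

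Evaluated under $G_{\boldsymbol\mu}^\circ$, its total sample size and its value are sums of $p$ independent terms. The sample size has mean at most $(1-1/A)B$ and variance at most $TB$. The value has mean $v$ and variance at most $36b^2v$, because $|w|,|\mu|\le2b$. Since $B\ge b_0^{-2}$, Chebyshev's inequality, (2) and Proposition 4 give
$$R(\mathcal A,G)\le E\,\Psi(\Xi+V(G^\circ))+CA^{-1/4}+o(1).\tag{4}$$

Let $z$ be the mass of $G^\circ$. If $z<1-1/A$, then necessarily $n\ge n_0$, and $p\ge n/A$. With probability $1-o(1)$ we have $\Xi\ge pb^2/(2A)\ge K^3/(2A^2)$. The right side of (4) is then at most $\varepsilon$.

If $z\ge1-1/A$, reveal each $\mu_j$ to the competing policy independently with probability $1-\chi_0(\mu_j)$. Let $\Xi'$ be the revealed sum of squares. The hidden coordinates are i.i.d. from $G^\circ/z$, and $V(G^\circ/z)\le V(G^\circ)/z$. Lemma 1 gives
$$R^*(G)\ge E\,\Psi(\Xi'+V(G^\circ)/z)-C\sqrt b.$$
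Given $\boldsymbol\mu$, the variable $\Xi'$ has mean $\Xi$ and variance at most $4b^2\Xi$. Hence $E|\sqrt{\Xi'}-\sqrt\Xi|\le2b$. Together with (2) and (4), this proves (a).

The lower bound in (c) is Lemma 1. For the upper bound, start from (b) and repeat the argument for (4), with $G$ in place of $G^\circ$ and $\eta$ in place of $2b$. ∎

### A.3 Proof of Theorem 2

Let $\alpha_i=2^{-i}n_*^{-1/2}$ for $1\le i\le L$. For $a$ among these levels, let $G_a$ put mass $\kappa/(2B)$ at each of $\pm a$ and the rest at zero. We choose $L$ and $\kappa\le1$ below. Call $\frac12-R$ the *advantage*.

A policy that knows $a$ can run $\mathrm{Check}(a,g_0,2\log B)$ on $\lfloor cBa^2\rfloor\le p$ features and classify using the first accepted one. By Lemma 2 and Chebyshev's inequality, the probability of exceeding the budget or accepting a null feature tends to zero as $B\to\infty$. An informative feature is accepted with probability at least $c\kappa a^2$, and then gives advantage at least $ca$. The optimal advantage is therefore at least $c_1\kappa a^3$ for large $B$, with $c_1$ absolute.

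Now fix any policy. Since the priors are i.i.d., we may assume that it opens features in the order $1,2,\dots,p'$, where $p'=\min\{p,B\}$. Choose $j\le p'$ uniformly, simulate all other features as null, and let $\tau$ be the number of purchases of $j$. Then $E_0\tau\le B/p'$. By Lemma 3(b), one of the levels $a$ satisfies
$$P_{\pm a}(\tau>a^{-2})\le Ca^2B/(p'L).$$

Work under this $G_a$, and call a feature *long* if it is bought more than $a^{-2}$ times. The probability that another of the $p'$ features is informative is at most $\kappa$. So the expected number of long informative features is at most $C\kappa a^2/L+\kappa^2$.

Let $q_j$ be the posterior probability that feature $j$ is informative. Unopened features carry no information about the test label. The predictive law of an opened feature differs from $N(0,1)$ by at most $aq_j$ in total variation and $Cq_j^2$ in $\chi^2$ divergence. Hence the advantage is at most
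$$aE\sum_{\text{long}}q_j+C\Big(E\sum_{\text{opened, not long}}q_j^2\Big)^{1/2}.$$
The first expectation is the expected number of long informative features. In the second, $q_j\le(2\kappa/B)\max_{t\le a^{-2}}e^{a|S_t|}$, so Doob's inequality bounds the expectation by $C/B$. The advantage is thus at most
$$C\kappa a^3/L+a\kappa^2+C/\sqrt B.$$
Take $L$ to be a large absolute constant and $\kappa=c_1\alpha_L^2/4$. For large $B$, the regret is at least $c\alpha_L^5\ge c'n_*^{-5/2}$. ∎

### A.4 Proof of Theorem 3

Put $\Lambda=\sup_{a\le n^{-1/2}}a^4\overline G(a)$ and $J(a)=\int_{|\mu|\ge a}\mu^2dG$. We may assume $\Lambda>0$.

*Lower bound.* Let $a\le\min\{1,n^{-1/2}\}$ satisfy $J(a)\ge\Lambda/(2a^2)$. Use $\mathrm{Check}(a,g_0,\ell)$ with $\ell=\log(e/\overline G(a/2))$. By Lemma 2, its mean sample size is at most $C/a^2$, and its objective is at least
$$\tfrac12J(a)-a^2\overline G(a/2)/g_0\ge\tfrac14J(a).$$
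Running it with probability $na^2/C$ gives $V(G)\ge cBa^2J(a)$. A choice with $a^4\overline G(a)\ge\Lambda/2$ yields $V(G)\ge cB\Lambda$. If the first term of the theorem exceeds $B\Lambda$, then $a=n^{-1/2}$ is also allowed and yields that term.

*Upper bound.* Let $F$ be a symmetric prior on $[-1,1]$ with $\Lambda_F=\sup_aa^4\overline F(a)>0$. We claim that every rule satisfies
$$\int E_\mu(2w\mu-w^2)\,dF\le C\Lambda_F\int E_\mu\tau\,dF.\tag{5}$$
Put $\alpha_i=2^{-i}$, and choose $m$ with $\Lambda_F\le\alpha_m^4<16\Lambda_F$. Let $\theta(\mu)=\alpha_i^{-2}$, where $i\le m$ is largest with $|\mu|\le2\alpha_i$. Each such class has mass at most $16\Lambda_F/\alpha_i^4$. Put $\tau'=\tau\wedge(\alpha_m^{-2}+1)$. By Lemma 3(b), the event $\tau>\theta(\mu)$ contributes at most
$$\int\mu^2P_\mu(\tau>\theta(\mu))\,dF\le C\Lambda_FE_0\tau'.$$

The remaining contribution is at most $E_0[N^2/D;\tau\le\alpha_m^{-2}]$, where
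$$(D,N)=\int_{\theta(\mu)\ge\tau}(1,\mu)\,e^{\mu S_\tau-\mu^2\tau/2}\,dF.$$
At least half the mass of $F$ lies in $|\mu|\le2\alpha_m$, so $D\ge e^{-2}/2$. By symmetry and $\int\mu^2dF\le2\sqrt{\Lambda_F}$, we have $|N|\le C\sqrt{\Lambda_F\tau}\,e^{3|Z_\tau|}$. Lemma 3(a) again gives the bound $C\Lambda_FE_0\tau'$. The same lower bound on the mixture likelihood ratio gives $E_0\tau'\le2e^2\int E_\mu\tau\,dF$. This proves (5).

Features with $|\mu|>n^{-1/2}$ contribute at most the first term of the theorem. If the other features have mass at least $1/2$, apply (5) to their conditional law. If not, then $\Lambda\ge1/(2n^2)$, and they contribute at most $p/n\le2B\Lambda$. ∎

## Appendix B. Analysis of the Algorithm

We prove Proposition 4. Fix $\boldsymbol\mu$ and write $G=G_{\boldsymbol\mu}$. We analyse the algorithm without its budget cutoff and bound the probability that the cutoff applies. Outside Step 1,
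$$n\le Ap,\qquad nb^2\le K^3,\qquad b^2\sqrt B\ge K^3/\sqrt A,\qquad B\ge b_0^{-2}.$$
Consequently, for $a\le2b$,
$$\pi(a)\le\frac{4K^3}{Ba^4},\qquad \min\{1,2000A\pi(a)\}\le\frac{A^2}{a^2\sqrt B}.\tag{6}$$
Call $F$ *tame* if $\overline F(a)\le2000A\pi(a)$ for all $a\le2b$. Whenever $G$ satisfies this inequality at $a/2$, (6) gives
$$\overline G(a/2)\,\ell(a)\le C\log A.\tag{7}$$
By Lemma 2, $\mathrm{Check}(a,g)$ on a random feature then buys at most $Cg\,a^{-2}\log A$ values on average.

### B.1 The Pilot

Call level $i$ *reachable* if $\overline G(a_k)\le4A\pi(a_k)$ for all $k>i$. This property is deterministic, and level $I$ has it. By (7), running all reachable levels would take at most $CM^2Bb^2\log A=o(1)B$ purchases on average.

At a reachable level, the acceptance probability lies between $\overline G(a_i)/2$ and
$$\overline G(a_i/2)+1/(Ba_i^4)\le C_K/(Ba_i^4).$$
Consider the acceptance frequency, together with the tail frequencies on a grid of $[2a_i,4a_i]$ with $O(1/\delta)$ points and ratios at most $1+\delta/3$. Each has variance at most $C_K(Ba_i^4)^{-2}/(M2^i)$. By Chebyshev's inequality and summation over $i$, with probability $1-o(1)$ all these frequencies, at all reachable levels, are within $M^{-1/4}/(Ba_i^4)$ of their means. We work on this event.

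If the pilot passes a reachable level $i$, then $\overline G(a_i)\le4A\pi(a_i)$. By induction, it visits only reachable levels. If it stops early at $i$, then
$$\overline G(a_i/2)\ge(A-2)\pi(a_i).\tag{8}$$

If it passes every level, then $\overline G(a)\le64A\pi(a)$ for $a\le2b$. An accepted output differs from $\mu$ by more than $\delta a_i/3$ with probability at most $C/(M\delta^2)$. With Lemma 2(b) and monotonicity between grid points, this gives
$$\overline G((1+\delta)x)-\frac\delta{Bx^4}\le\hat f(x)\le\overline G((1-\delta)x)+\frac\delta{Bx^4}$$
for $2a_I<x\le4b$. For $x\le2a_I$ the bounds are trivial. The upper bound decreases in $x$, so both bounds also hold for $\overline{\hat G}$. Hence $G$ and $\hat G$ are tame. Integrating and using (6),
$$\int_a^{2a}|\overline G-\overline{\hat G}|\le a\min\Big\{1,\frac{C_K\delta}{Ba^4}\Big\}\qquad(a\le b).\tag{9}$$

### B.2 Early Stopping

Suppose the pilot stops early at $a=a_i$. By (7), Step 3 buys at most $CB\log A/\sqrt A$ values on average. It exceeds $B/2$ with probability at most $CA^{-1/4}$.

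Let $y$ be the expected number of accepted features with $|\mu_j|>a/4$, and $y'$ the expected number of other accepted features. By (8) and Lemma 2,
$$a^2y\ge c\sqrt A,\qquad a^2y'\le C/\sqrt A.$$
Now $\Gamma$ is at least the sum of $\min\{\mu_j^2,a^2\}-(w_j-\mu_j)^2$ over accepted features. This sum has mean at least $ca^2y$ and variance at most $Ca^4y$. So $\Gamma\ge c\sqrt A$ with probability $1-o(1)$. By (3), the error is at most $CA^{-1/4}+o(1)$.

From now on, suppose the pilot passes every level.

### B.3 Stability of the Plan

Let $F$ be tame. By (6), at least half its mass lies where $\mu^2\le2A^2/\sqrt B$. There $\chi_t=1$ for all $t\le T$, so $D_t\ge e^{-A^3}/2$. Thus
$$E_0\tau\le C_A\,\mathrm{cost}(\rho,F).\tag{10}$$
Also $\int_{|\mu|\le2b}\mu^2dF\le C_K/\sqrt B$ by (6), and $|\mu|\sqrt t\le2K$ on the support of $\chi_t$. Put $Q_t=e^{3K|Z_t|}$. By symmetry, the $F$-weight satisfies
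$$|w|\le C_K\sqrt{\tau/B}\;Q_\tau.\tag{11}$$

Let $f$ be smooth and even, and vanish for $|\mu|\ge2b$. Then
$$\int f\,d(G-\hat G)=\int_0^{2b}f'(a)\big(\overline G(a)-\overline{\hat G}(a)\big)\,da.$$
If $|f'(a)|\le La$, summing (9) over dyadic intervals bounds this by $C_KL\sqrt{\delta/B}$. If in addition $f'=0$ on $[0,r]$, we get the bound $C_KL\delta/(Br^2)$.

We apply these bounds to the even parts of the three integrands in Section 3.3.

| Quantity | $f(a)\,e^{a^2t/2}$ | Valid $L$ | Difference between $G$ and $\hat G$ |
|---|---|---|---|
| $D_t$ | $\chi_t\cosh(aS_t)$ | $C_K\sqrt B\,Q_t$ | $C_K\sqrt\delta\,Q_t$ |
| $N_t$ | $\chi_t\,a\sinh(aS_t)$ | $C_K\sqrt t\,Q_t$ | $C_K\sqrt{\delta t/B}\,Q_t$ |
| $O_t$ | $(\chi_t-\chi_{t+1})a^2\cosh(aS_t)$ | $C_KQ_t/t$ | $C_K\delta\,Q_t/B$ |

The first row uses $t+r_t^{-2}\le C_K\sqrt B$. In the last row, $f=0$ unless $r_{t+1}=K/\sqrt{t+1}<b$. In that case $f$ vanishes on $[0,r_{t+1}]$, and both $\chi_t-\chi_{t+1}$ and $a(\chi_t-\chi_{t+1})'$ are $O(1/t)$.

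Substitute these bounds and (11) into (1), and apply Lemma 3(a). For any rule using the $G$-weight or the $\hat G$-weight,
$$|\mathrm{cost}(\rho,G)-\mathrm{cost}(\rho,\hat G)|+B\,|\mathrm{gain}(\rho,G)-\mathrm{gain}(\rho,\hat G)|\le C_K\sqrt\delta\,E_0\tau.\tag{12}$$

Take a nearly optimal rule for $V(G^\circ)$ with $\tau\le T$. Since $\chi_t\le\chi_0$, passing to (1) increases its objective and decreases its cost. Give it the $G$-weight and run it with probability $1-3/A$. By (10) and (12), it is then feasible in the optimization defining $\hat\rho$. Applying (12) to both rules, and using Lemma 3(c), gives
$$\begin{aligned}
p\,\mathrm{gain}(\hat\rho,G)&\ge(1-3/A)V(G^\circ)-C/A^2-o(1),\\
\mathrm{cost}(\hat\rho,G)&\le(1-2/A+o(1))\,n.
\end{aligned}\tag{13}$$
From now on $(\tau,w)=\hat\rho$. By (10), $E_0\tau\le C_An$.

### B.4 Cost of the Monitored Rule

Generate the whole run of $\hat\rho$ in advance, independently of the checks. The *level* of $\mu$ is the least $i\ge0$ with $a_i\le|\mu|$, and is $\infty$ if $\mu=0$. By Lemma 2(b), a feature of level $i$ is rejected by check $k\ge i$ with probability at most $\exp(-h4^{k-i}/32)$.

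Levels $i\le1$ occur only if $n\ge n_0$, in which case $b^2=K^3/n$. Such a feature costs at most $C(K^2+h\ell(b))/b^2$ on average. By (7), this integrates to $o(1)n$. For all other features, the initial check, if made, costs at most $Ch/b^2=o(1)n$ on average.

For $i\ge2$, put $e(\mu)=E_\mu(\tau\wedge t_i)$. Since $\chi_t(\mu)=1$ for $t\le t_i$, the integral of $e$ over these levels is at most $\mathrm{cost}(\hat\rho,G)$. Three further expected costs arise.

- The checks $1\le k\le i-2$ cost at most $\sum_kCh\,a_k^{-2}P_\mu(\tau>t_k)\le ChK^{-2}e(\mu)$.
- Purchases by $\hat\rho$ after time $t_i$ cost at most $P_\mu(\tau>t_i)\sum_{k\ge i}t_{k+1}\exp(-h4^{k-i}/32)\le Ce(\mu)/h$.
- The checks $k\ge i-1$ cost at most $Ch\,\ell(a_i)a_i^{-2}P_\mu(\tau>t_{i-1})$.

If $\ell(a_i)\le K$, the last cost is at most $ChK^{-1}e(\mu)$. Over the remaining levels, Lemma 3(b) and (6) bound its integral by
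$$Ch\,E_0\tau\sum_{i:\,\ell(a_i)>K}\ell(a_i)\overline G(a_i)\le C_AhKe^{-K/2}n=o(1)n.$$

By (13), Step 4 therefore buys at most $(1-2/A+o(1))B$ values on average.

Every check that can occur has $a_k^2\sqrt B\ge1$. Summing Lemma 2(a) over these checks shows that no feature costs more than $C_K\sqrt B$. So the total has variance at most $C_KB^{3/2}$. With probability $1-o(1)$, the pilot and Step 4 together stay within the budget.

### B.5 Accuracy of the Monitored Rule

Let $\tilde w$ be the output of the monitored rule on a feature of level $i$. Put $q(\mu)=P_\mu(\tau>t_{i-1})$ if $i\ge2$, and $q(\mu)=1$ otherwise.

We have $pa^2\pi(a)=\max\{1,1/(na^2)\}$. At most $C\log K$ levels have $na_i^2\ge1$, and these include any occupied level $i\le1$. Using tameness at all levels, and Lemma 3(b) at those with $na_i^2<1$,
$$\sum_{j:\,|\mu_j|<2b}\mu_j^2q(\mu_j)\le CA\,(\log K+E_0\tau/n)\le C_A\log K.\tag{14}$$

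We split $E_\mu(\tilde w-\mu)^2$ into four cases.

1. *A check $k\le i-2$ accepts.* Given that the check is run, this has probability at most $1/(hBa_k^4)$. The conditional means of $\tilde w^2$ and $(\tilde w-\mu)^2$ are at most $a_k^2$, and the check buys at least $h/a_k^2$ values. By B.4, the contribution to either quantity, summed over all features, is at most $h^{-2}$.
2. *A check $k\ge i-1$ accepts.* This contributes at most $4\mu^2q(\mu)/h$.
3. *No check accepts and $\chi_\tau(\mu)<1$.* Then $|\mu|>r_\tau$, so $(w-\mu)^2\le9\mu^2$. Also, check $i$ was run and rejected. This contributes at most $9\mu^2q(\mu)/h$.
4. *No check accepts and $\chi_\tau(\mu)=1$.* This contributes at most $E_\mu[\chi_\tau(w-\mu)^2]$.

Write $\Gamma=\Gamma_1+\Gamma_2$ and $\Xi=\Xi_1+\Xi_2$, where the first parts collect the features with $|\mu_j|<2b$. The four cases, (14) and the symmetry of $\hat\rho$ give
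$$E\Gamma_1\ge\Xi_1+p\,\mathrm{gain}(\hat\rho,G)-o(1).$$
The same cases, with (11), $D_t\le Q_t$ and Lemma 3(a), give
$$\sum_{|\mu_j|<2b}E\tilde w_j^2\le pE_0[w^2D_\tau]+C_A\log K\le C_K.$$
For these features, $\tilde w_j$ is either bounded by $2b$ or conditionally normal with mean and standard deviation at most $2b$ in absolute value. Thus $E(2\tilde w_j\mu_j-\tilde w_j^2)^2\le Cb^2E\tilde w_j^2$. By independence, $\mathrm{Var}\,\Gamma_1\le C_Kb^2=o(1)$.

For $|\mu_j|\ge2b$, only cases 2 and 3 occur, so $E(\tilde w_j-\mu_j)^2\le C\mu_j^2/h$. By Markov's inequality, $\Gamma_2\ge(1-o(1))\Xi_2$ with probability $1-o(1)$.

Combining these bounds with (13), with probability $1-o(1)$,
$$\Gamma\ge(1-3/A)\big(\Xi+V(G^\circ)\big)-C/A^2-o(1).$$
Proposition 4 now follows from (2) and (3). ∎

### B.6 Computation

Only the optimization defining $\hat\rho$ needs comment. The proof tolerates errors $o(1)n$ in its constraint and $o(1)/p$ in its objective.

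Round each draw to the nearest point of $B^{-4}\mathbb Z\cap[-B,B]$. Under $P_0$, any stopping time can be simulated from the rounded draws by resampling the unrounded ones from their conditional law. The functions $D_t$, $O_t$ and $N_t^2/D_t$, and their derivatives in $S_t$, are bounded by $C_Ke^{CK|Z_t|}$. A draw falls outside $[-B,B]$ with probability at most $2e^{-B^2/2}$. By Lemma 3(a), rounding therefore changes the quantities in (1) by at most $C_KTB^{-4}E_0\tau$, which is within both tolerances.

The rounded problem is a stopping problem with one linear constraint, on a Markov chain with polynomially many states. It is a linear program in the probabilities of stopping and continuing at each state.
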